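# Near-Optimal Video Streaming over Markov Fading Channels Can Require Linearly Many Buffer Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a client that streams video over a Markov fading channel into a buffer of $B$ slots. It pays for its transmissions, for each slot of outage, and a penalty $\lambda$ for each outage period. We ask how well it can do with a stationary policy whose action distribution changes at no more than $K$ buffer levels per channel condition. Fix the play-time of a packet, and let $W=\min\{\lambda,B/K\}$ be large. We construct channels on which every such policy costs $\Omega(\sqrt W)$ times the optimum. Under a transmission budget, its outage cost can be $\Omega(W)$ times the optimum. For $K\le B/\lambda$ both bounds are tight: monotone policies, time-shared in the second case, attain them on every channel. Thus, in the worst case, a sublinear number of thresholds improves on a monotone policy by only a constant factor. For $B/\lambda\le K\le B$, a factor $\Theta(B/K)$ in power is necessary and sufficient to keep the outage cost within a fixed factor. This last result assumes one video quality, a fixed number $A\ge3$ of actions, $K\ge 2A$, and one extra packet of buffer.

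## I. Introduction

A streaming policy that compares the buffer level with a few thresholds is easy to store, tune and learn. Singh and Kumar [1], [2] study such policies for a Quality of Experience measure that counts outage periods as well as outage time. For a fixed channel they show that an optimal policy is monotone in the buffer level. In [1] they also state, without proof, that this holds for each channel condition under Markov fading. Bura et al. [3] prove a threshold theorem for a related model and base a learning algorithm on it. Monotonicity under Markov fading has been proved in convex models, by Shuman, Liu and Wu [4] when underflow is forbidden, and by Ding, Sadeghi and Kennedy [5] for a transmit queue. A penalty per outage period is not convex. It resembles the lump-sum shortage penalty of inventory theory, for which structural results require further conditions [6], [7]. These works concern exact optimality, and do not bound the loss from a limited number of thresholds.

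If monotonicity fails, one might hope that a few more thresholds would restore near-optimality. We show that they need not. Fix the play-time of a packet, and let $W=\min\{\lambda,B/K\}$ be large.

1. With $K$ thresholds per channel condition, the total cost can be $\Omega(\sqrt W)$ times the optimum. To guarantee at most $\alpha\ge1$ times the power and $\beta\ge1$ times the outage cost of an unrestricted policy, one needs $\alpha\beta=\Omega(W)$ (Theorem 1). In particular, the extension to fading stated in [1] is false.
2. On every channel, a monotone policy is within $O(\sqrt\lambda)$ of the optimum. With one video quality, time-shared monotone policies achieve $\alpha\beta=O(\lambda)$ for each $\alpha\in[1,\lambda]$ (Theorem 2). So the lower bounds are tight when $K\le B/\lambda$.
3. With one video quality, a fixed number $A$ of actions and one extra packet of buffer, $K\ge2A$ thresholds achieve any fixed $\beta>1$ with $\alpha=O(1+B/K)$ (Theorem 3). This matches the lower bound when $K\ge B/\lambda$.

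These are worst-case ratios, and we have not optimized the constants. The channels in the lower bound have $O(B^2)$ conditions. Some of their transition probabilities are exponentially small, as is the optimal cost per slot.

## II. System Description

We use the fading model of [1]. Costs and power add over clients, so the upper bounds can be applied to each client separately. We therefore describe a single client.

The channel condition $c(t)$ is an irreducible finite Markov chain with transition matrix $\Pi$, unaffected by the client. After observing it, the client picks one of $A$ actions $u=(q,E)$, consisting of a video quality and a power level. The transmission succeeds with probability $P_c(u)$, which is nondecreasing in $q$ and in $E$. Its *transmission cost* is
$$C_c(u)=\lambda_E E+P_c(u)\lambda_q ,\qquad \lambda_E>0,\ \lambda_q\ge0 .$$
There is an *idle* action, with $E=0$ and $P_c=0$. When there is only one quality we take $\lambda_q=0$, so that the transmission cost is proportional to power.

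A packet plays for $T\ge2$ slots, and the buffer holds $B>T$ slots of video. For a buffer level $x\in\{0,\dots,B\}$ we always write $y=(x-1)^+$. A packet is *delivered* if its transmission succeeds and $y+T\le B$. The next level is then $y+T$, and otherwise it is $y$. The buffer starts empty.

Each slot with $x=0$ costs $1$. An *outage period* is a maximal run of such slots. It costs a further $\lambda$, charged when the level moves from $1$ to $0$.

## III. Problem Formulation

For a policy $\pi$, let $S(\pi)$, $F(\pi)$, $E(\pi)$ and $C(\pi)$ be the long-run expected averages of outage slots, outage periods, power and transmission cost. These limits exist for stationary policies. A benchmark policy $\sigma$ may be any causal policy for which they exist. The *outage cost* is
$$O(\pi)=S(\pi)+\lambda F(\pi),$$
and clearly $F(\pi)\le S(\pi)$.

The single client problem of [1] is to attain
$$V^\star=\min_\pi\,\{O(\pi)+C(\pi)\}.$$
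We also consider minimizing $O$ subject to a bound on $C$. With one video quality, this is the power-constrained problem of [1].

**Definition 1.** A *$K$-threshold policy* is a stationary, possibly randomized, policy such that for each $c$ there are at most $K$ levels $x\ge1$ at which the action distributions in $(x,c)$ and $(x+1,c)$ differ.

A deterministic stationary policy is *monotone* if, whenever it takes different actions in $(x,c)$ and $(x',c)$ with $1\le x<x'$, the action at $x$ has the strictly larger success probability.

A *mixture* draws one of finitely many stationary policies at time $0$. Its averages are convex combinations of theirs, so it models time-sharing.

As in [1], the action at $x=0$ is unrestricted. A monotone policy is of threshold-type in the sense of [1], and has at most $A-1$ thresholds. With one video quality, every threshold-type policy of [1] has at most $A-1$ thresholds.

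The upper bounds use the functions
$$g_c(d)=\max_u\{P_c(u)d-C_c(u)\},\qquad f_c(d)=d-g_c(d).$$
The function $g_c$ is convex, vanishes for $d\le0$, and has slopes in $[0,1]$. Hence both $f_c$ and $g_c$ are nondecreasing.

Let $u_c(d)$ be the first maximizer in a fixed ordering of the actions that begins with the idle action. Its success probability is a subgradient of $g_c$ at $d$, and so is nondecreasing in $d$. Two selected actions with equal success probability have equal cost, and therefore coincide.

We repeatedly use the standard fact that the expected one-slot change of a bounded function of the state has long-run average zero.

## IV. A Lower Bound for Policies with $K$ Thresholds

Our channel makes the client climb a sequence of steps. Each step can be climbed either by paying for packets or by suffering one outage period. Short steps are worth paying for, and long steps are not. The two kinds alternate throughout the buffer, and the decision for all of them is taken in a single channel condition.

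### A. The channel

Let
$$w=\Big\lfloor\frac{\min\{\lambda,B/K\}}{5T}\Big\rfloor,\qquad J=\Big\lfloor\frac{B}{5wT}\Big\rfloor, \tag{1}$$
where we assume $w\ge1$. Then
$$J\ge K,\qquad 5JwT\le B<10JwT\le2J\lambda. \tag{2}$$

Fix an integer $R\in[1,w]$. Define $0=d_0<d_1<\dots<d_n$ by letting the increments consist of $2J$ repetitions of the pattern
$$\underbrace{1,\dots,1}_{R},\ w .$$
We call the integer interval $[d_{i-1},d_i)$ *step $i$*. Each repetition is a *band*, made of $R$ *short* steps followed by one *long* step. Since $d_n\le4Jw$, we have $(d_n+1)T\le B$.

Put $r=\lceil\max\{B,\lambda\}\rceil$ and $p_i=r^{-i}$.

There is one video quality, and the power levels are $0<e<1$, with $e$ fixed below. In a *good* slot, any positive power succeeds. In a *fair* slot, only power $1$ succeeds. In a *blocked* slot, nothing succeeds. The channel is a concatenation of independent blocks of the following types.

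- A **rest** block has probability $1-p_1$. It consists of a good slot, a fair slot and $T-2$ blocked slots.
- **Dip $i$**, for $1\le i\le n$, has probability $p_i-p_{i+1}$. It consists of $d_iT$ blocked slots followed by $d_i$ frames. Each frame has two good slots and then $T-2$ blocked slots.
- A **reset** has probability $p_{n+1}$. It consists of $2B$ blocked slots.

The channel condition is the block type together with the position in the block. This is an irreducible chain with $O(B^2)$ conditions, exactly one of which is fair.

A *cycle* runs from the end of one reset to the end of the next. Let $\tau$ be its mean length, and set $e=1/\tau$. A reset empties any buffer of size at most $2B$. Hence, under a stationary policy, each long-run average equals the mean per cycle divided by $\tau$.

Define the *height* of level $x$ to be $j=\lfloor y/T\rfloor$. Suppose a block starts at level $x$ and height $j$. The following facts hold under any policy.

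**(F1)** A rest block ends at height at most $j+1$, and reaches $j+1$ only if its first two slots both deliver. The level in its fair slot lies in $[jT,(j+2)T-1]$, and is at least $(j+1)T$ if the first slot delivers.

**(F2)** Dip $i$ ends at height at most $\max\{j,d_i\}$. If $j<d_i$, its initial blocked slots empty the buffer.

To check (F1), note that the final level is $\max\{x,1\}+T$ after two deliveries, and at most $\max\{x,2\}$ otherwise. The level in the fair slot is $y$ or $y+T$.

For (F2), the initial blocked slots leave the level at $(x-d_iT)^+$. This is zero if $j<d_i$, since $x\le(j+1)T$. Each frame then raises $\max\{x,1\}$ by at most $T$.

### B. The cost of a cycle

**Lemma 1.** There is a deterministic stationary policy $\sigma$ with
$$0<\tau O(\sigma)\le10J\lambda,\qquad 0<\tau E(\sigma)\le3JR .$$

*Proof.* Let $\sigma$ use power $e$ in every good slot. In the fair slot, let it use power $1$ if the level is $(j+1)T$ for some $j$ on a short step. In all other cases it idles. Both averages are clearly positive.

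Every block of a cycle except the first starts at a level of the form $jT+1$. A rest block raises $j$ by one on a short step, and otherwise leaves it unchanged. Dip $i$ moves $j$ to $\max\{j,d_i\}$. So the height never falls before the reset, and the level never exceeds $(d_n+1)T\le B$.

Power $1$ is used at most once on each short step. Hence $\tau E(\sigma)\le2JR+e\tau\le3JR$.

The first slot of a cycle is an outage slot. A dip that raises the height from $j$ to $d_i$ adds $(d_i-j)T$ outage slots, and the reset adds at most $2B$. By (2), the total is at most $1+d_nT+2B\le3B\le6J\lambda$.

A dip that causes an outage takes the client off its current step, so each step accounts for at most one outage period. On a short step this has probability at most $p_1$, because a rest block would take the client off the step first. Counting the reset, the mean number of periods is at most $2J+2JRp_1+1\le4J$. ∎

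**Lemma 2.** Let $k=R\lambda/w$. Every $K$-threshold policy $\pi$, with a buffer of any size between $B$ and $2B$, satisfies
$$\tau\,[\,O(\pi)+kE(\pi)\,]\ge JR\lambda/3 .$$

*Proof.* To the band with heights $[a,a')$ associate the levels $[(a+1)T,(a'+1)T-1]$. These $2J$ intervals are disjoint and lie in $[1,B]$. Since $K\le J$, we can mark $J$ bands such that, on the interval of each, the probability of using power $1$ in the fair slot is a constant $b$. The constant may depend on the band.

Call a marked band *timid* if $b\le p_{i^*}$, where $i^*$ is its last short step, and *eager* otherwise. We assign tolls to heights as follows.

- In a timid band, each of the $R$ heights on short steps has toll $\lambda$.
- In an eager band, each of the $w$ heights on the long step has toll $k$.
- All other heights have toll zero.

Let $\phi(j)$ be the sum of the tolls at heights $j$ and above. Then $\phi$ is nonincreasing, and $\phi(0)=JR\lambda\le r\lambda$.

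The *drop* of a block is $\phi$ at its initial height minus $\phi$ at its final height. For a reset, we take the second term to be zero. The drops in a cycle therefore sum to $\phi(0)$. The *cost* of a block is its outage cost plus $k$ times its energy. We claim that, given the past at the start of any block,
$$\mathbb E[\text{drop}]\le3\,\mathbb E[\text{cost}]. \tag{3}$$

This is trivial at heights $j\ge d_n$, so let the initial height $j$ lie on step $i$.

The expected outage cost is at least $\lambda p_i$. Indeed, if $x=0$, the first slot costs $1\ge\lambda p_i$. If $x\ge1$, then by (F2) each of the dips $i,\dots,n$ starts an outage period, and so does the reset. These blocks have total probability $p_i$.

Dips of index less than $i$ give no positive drop. Dips of index greater than $i$, together with the reset, contribute at most $p_{i+1}r\lambda=\lambda p_i$ to the expected drop. It remains to consider the rest block and dip $i$. They can collect only tolls on step $i$, and there are three cases.

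*Step $i$ has no tolls.* Neither block gives a positive drop.

*Step $i$ is a short step of a timid band.* By (F1), a rest block occurs and raises the height with probability at most $b\le p_i$. Dip $i$ also has probability at most $p_i$. Each gives a drop of at most $\lambda$, so together they contribute at most $2\lambda p_i$.

*Step $i$ is the long step of an eager band $[a,a')$.* Here $j\ge a+1$. By (F1), the level in the fair slot lies in the band's interval, whether or not the first slot delivers. The probability that the block is a rest block with power $1$ in its fair slot is therefore
$$\theta=(1-p_1)b\ge p_{i-1}/2=rp_i/2\ge wp_i .$$
The rest block contributes at most $k\theta$, and dip $i$ contributes at most $p_iwk\le k\theta$. The expected energy cost is at least $k\theta$.

In each case (3) follows. The number of blocks in a cycle is a stopping time with finite mean, so summing (3) over a cycle proves the lemma. ∎

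**Theorem 1.** Let $T\ge2$, $K\ge1$, $B$ and $\lambda$ be such that $w\ge1$ in (1). Each of the following holds for some instance with one video quality, three power levels and $O(B^2)$ channel conditions. In both, $\pi$ ranges over all mixtures of $K$-threshold policies, and may use a buffer of any size between $B$ and $2B$.

(a) Every $\pi$ satisfies
$$O(\pi)+C(\pi)\ge\frac{\lfloor\sqrt w\rfloor}{39}\,V^\star .$$

(b) Let $\alpha,\beta\ge1$ be given in advance, with $\alpha\beta\le w/1100$. There is a deterministic stationary policy $\sigma$ such that no $\pi$ satisfies both $E(\pi)\le\alpha E(\sigma)$ and $O(\pi)\le\beta O(\sigma)$.

*Proof.* The inequality of Lemma 2 is linear, so it holds for mixtures.

For (a), take $R=\lfloor\sqrt w\rfloor$ and $\lambda_E=k$. Lemma 1 gives
$$\tau V^\star\le10J\lambda+3JR^2\lambda/w\le13J\lambda .$$
Comparing with Lemma 2 gives the ratio $R/39$.

For (b), take $R=\lceil60\beta\rceil\le61\beta\le w$. If $\pi$ satisfied both inequalities, the two lemmas would give
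$$1\le\frac{3\tau[O(\pi)+kE(\pi)]}{JR\lambda}\le\frac{30\beta}{R}+\frac{9\alpha R}{w}\le\frac12+\frac{549}{1100}<1,$$
a contradiction. ∎

Taking $\alpha=1$ shows that, at the power budget $E(\sigma)$, the outage cost is $\Omega(w)$ times the optimum. Part (a) shows that for any prescribed approximation factor there is a $\lambda$ such that, for all large $B$, more than $B/\lambda$ thresholds can be necessary.

## V. Monotone Policies Attain the Bound when $K\le B/\lambda$

We begin with a surrogate problem in which an outage slot costs $\kappa>0$ and outage periods are free. For a function $U(x,c)$ on the state space, let
$$D(y,c)=\begin{cases}U(y,c)-U(y+T,c),&0\le y\le B-T,\\0,&y>B-T.\end{cases}$$
As in [1], $D$ represents the value of one more packet. The optimality equations are
$$H(x,c)=\kappa\,1(x=0)+U(y,c)-g_c(D(y,c)), \tag{4}$$
$$\gamma(c)=H(B,c),\qquad h=H-\gamma,\qquad U(x,c)=\sum_{c'}\Pi(c,c')\,h(x,c'). \tag{5}$$
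We omit $c$ when it is fixed. The next lemma is a convexity argument of the kind used in [4], [5].

**Lemma 3.** Equations (4) and (5) have a solution in which $D(y,c)$ is nonincreasing in $y\ge0$.

*Proof.* Consider the functions $U$ for which $U(B)=0$, every decrement $U(x)-U(x+1)$ is at most $\kappa$, and $D$ is nonincreasing. They form a nonempty closed convex set. Since $D\ge0$, every decrement is at least $-(T-1)\kappa$, so the set is compact.

By Brouwer's theorem, it suffices to show that $H$ inherits the last two properties, since (5) preserves them. We have $H(0)-H(1)=\kappa$. For $1\le x<B$,
$$H(x)-H(x+1)=U(y)-U(y+1)-g(D(y))+g(D(y+1))\le\kappa .$$
For $1\le x\le B-T$,
$$H(x)-H(x+T)=f(D(y))+g(D(y+T)),$$
which is nonnegative and nonincreasing in $x$. Finally, $H(0)-H(T)$ exceeds $H(1)-H(T+1)$ by $\kappa-[H(T)-H(T+1)]\ge0$. ∎

Call $u_c(D(y,c))$ the *greedy* action. By Lemma 3, a deterministic stationary policy that is greedy at all $x\ge1$ is monotone.

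Define the *regret* of an action by
$$\eta(y,c,u)=g_c(D(y,c))-P_c(u)D(y,c)+C_c(u)\ge0 .$$
It vanishes for the greedy action. For any action, (4) and (5) give
$$\kappa\,1(x=0)+C_c(u)+\mathbb E\,h(\text{next state})=h(x,c)+\gamma(c)+\eta(y,c,u). \tag{6}$$
The term $\gamma(c)$ does not depend on the policy. So, up to a bounded error, two policies differ in expected surrogate cost by their difference in expected total regret.

The greedy policy may suffer many short outages where a better policy waits through one long one. The next lemma repairs this by changing only the action at $x=0$.

**Lemma 4.** For every benchmark $\sigma$ there is a history-dependent policy that is greedy whenever $x\ge1$, and whose upper long-run averages satisfy
$$O\le T^2O(\sigma)+\frac{1+T\lambda}{\kappa}\,C(\sigma),\qquad C\le C(\sigma)+\kappa\,O(\sigma). \tag{7}$$

*Proof.* Run three clients on the same channel. In each slot draw one uniform variable $\xi\in[0,1)$, and let action $u$ succeed if $\xi<P_c(u)$. We name the clients by their levels $z,a,x$, and write $y_z=(z-1)^+$, and similarly $y_a,y_x$.

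- Client $z$ follows $\sigma$.
- Client $a$ copies the action of $z$ if $y_a\ge y_z$ and that action has a smaller success probability than its own greedy action. Otherwise it is greedy.
- Client $x$ copies the action of $a$ if $x=a=0$. Otherwise it is greedy.

The actions of client $x$ use no future information. Their conditional laws given its own history define the required policy.

*Regret.* Suppose that $a$ copies the action $u$ of $z$. Then $D(y_z)\ge D(y_a)$, and $g$ has a subgradient at $D(y_a)$ larger than $P_c(u)$. Hence $\eta(y_a,c,u)\le\eta(y_z,c,u)$. So in every slot the regret of $a$ is at most that of $z$. The regret of $x$ is clearly at most that of $a$.

Use subscripts for expected totals over a finite horizon, and $O(1)$ for terms bounded independently of the horizon. By (6),
$$\max\{\kappa S_a+C_a,\ \kappa S_x+C_x\}\le\kappa S_z+C_z+O(1). \tag{8}$$

*Levels.* Let $v$ be either $z$ or $x$. If $y_a\ge y_v$, then a delivery to $a$ implies a delivery to $v$. For $z$ this holds by construction. For $x$ it holds because either $x$ copies $a$, or $x$ is greedy and Lemma 3 applies. If instead $y_a<y_v$, the next value of $a-v$ is at most $T-1$. By induction, at all times
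$$a-z\le T-1,\qquad a-x\le T-1. \tag{9}$$

*Outage periods of $a$.* During an outage period of $z$, client $a$ receives nothing before the last slot. So at most one period of $a$ begins there. By (9), $a=0$ in all but at most $T-1$ of its slots. The expected number of slots with $a=0<z$ is therefore at most $S_a-S_z+(T-1)F_z+O(1)$. Every other period of $a$ begins in such a slot. With (8), this gives
$$F_a\le TF_z+C_z/\kappa+O(1). \tag{10}$$

*Outage periods of $x$.* At most one period of $x$ begins during a period of $a$, since $x$ copies $a$ once both are empty.

Now consider a maximal run of slots with $a>0$, and let $\delta\in\{0,\dots,T-1\}$ be the residue of $a-x$ modulo $T$. A slot with $x>0$ leaves $\delta$ unchanged. In a slot with $x=0$, (9) gives $\delta=a\ge1$, and $\delta$ falls by one. The run thus contains at most $T-1$ slots with $x=0$. Hence
$$F_x\le TF_a+O(1). \tag{11}$$

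By (8), $S_x\le S_z+C_z/\kappa+O(1)$ and $C_x\le C_z+\kappa S_z+O(1)$. Together with (10) and (11), these give (7). ∎

**Theorem 2.** The following hold for every instance of Section II.

(a) Some monotone policy $\pi$ satisfies
$$O(\pi)+C(\pi)\le\big(T^2+\sqrt{1+T\lambda}\,\big)V^\star .$$

(b) Let $\sigma$ have $O(\sigma),C(\sigma)>0$, and let $\alpha\ge1$. Some mixture $\pi$ of monotone policies satisfies $C(\pi)\le\alpha C(\sigma)$ and
$$O(\pi)\le\min\Big\{1+\lambda,\ T^2+\frac{1+T\lambda}{\alpha-1}\Big\}\,O(\sigma),$$
where the second term is infinite if $\alpha=1$.

*Proof.* In a finite MDP, some deterministic stationary policy minimizes the long-run average cost among all history-dependent randomized policies [8, Ch. 9]. Apply this to the MDP in which the greedy action is compulsory at $x\ge1$. Write $(o_1,o_2)$ for the two right-hand sides of (7). For every $\theta>0$, Lemma 4 then yields a monotone policy with
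$$O+\theta C\le o_1+\theta o_2 . \tag{12}$$
Taking $\theta=1$, $\kappa=\sqrt{1+T\lambda}$ and $\sigma$ optimal proves (a).

There are finitely many monotone policies, and (12) can be met for every $\theta>0$. By the separating hyperplane theorem, some mixture of them has $O\le o_1$ and $C\le o_2$. For $\alpha>1$, the choice $\kappa=(\alpha-1)C(\sigma)/O(\sigma)$ gives the second bound in (b).

For the first bound, (6) shows that for each $\kappa$ the always-greedy policy has $\kappa S+C\le\kappa S(\sigma)+C(\sigma)$. The same separation argument gives a mixture with $S\le S(\sigma)$ and $C\le C(\sigma)$. Its outage cost is at most $(1+\lambda)S(\sigma)$. ∎

If $K\le B/\lambda$, then $w=\lfloor\lambda/(5T)\rfloor$. For fixed $T$, Theorems 1 and 2 then agree up to constant factors.

## VI. Trading Thresholds for Power

We now show that thresholds beyond $B/\lambda$ do help. The policy looks at the next $L$ buffer levels, and acts on the largest packet value that it finds there.

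We use the value function of a relaxed system, in which an overflowing packet is trimmed to fit. In this section $U(x,c)$ is defined for all $x\ge0$ and vanishes for $x\ge B$. We put $D(y)=U(y)-U(y+T)$ for all $y\ge0$. We keep (5), and replace (4) by
$$H(x)=\begin{cases}1+U(0)-g(D(0)-\lambda),&x=0,\\ U(y)-g(D(y)),&1\le x\le B,\\ H(B),&x>B.\end{cases} \tag{13}$$
Let $v(x,c)=h(x,c)-\lambda1(x=0)$, and let $\rho$ be the stationary mean of $\gamma(c)$.

**Lemma 5.** Equations (5) and (13) have a solution in which all decrements of $U$ and $h$ lie in $[0,1+\lambda]$. For this solution, $\rho\le O(\sigma)+C(\sigma)$ for every benchmark $\sigma$.

*Proof.* Suppose that the decrements of $U$ lie in $[0,1+\lambda]$. For $1\le x\le B$,
$$H(x)=\min_u\{C_c(u)+(1-P_c(u))U(y)+P_c(u)U(y+T)\}.$$
This is a minimum of functions with decrements in $[0,1+\lambda]$, so it has the same property. Also
$$H(0)-H(1)=1+g(D(0))-g(D(0)-\lambda)\in[1,1+\lambda].$$
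Brouwer's theorem now gives the solution.

In the original system, consider the expected sum of the one-slot cost and the next value of $v$. At $x\ge1$ it equals $C_c(u)+U(y)-P_c(u)D(y)$ if the packet fits, and $C_c(u)+U(y)$ if it does not. At $x=0$ it equals
$$1+C_c(u)+U(0)-\lambda-P_c(u)(D(0)-\lambda).$$
In each case it is at least $v(x,c)+\gamma(c)$. Averaging over time proves the claim. ∎

Fix an integer $L>T$, and write
$$M_i(y)=\max_{0\le j\le i}D(y+j),\qquad m=M_{L-1}(y).$$
The *look-ahead policy* uses $u_c(D(0)-\lambda)$ at $x=0$, and $u_c(m)$ at $x\ge1$. It idles at $x>B$, where $m=0$. We give it a buffer of size $B+T-1$, so every packet that it requests fits.

**Lemma 6.** The look-ahead policy $\pi$ satisfies $O(\pi)\le\rho$ and $C(\pi)\le2T^2L\rho$.

*Proof.* At a state with $x\ge1$, let $u$ be the chosen action. Put $p=P_c(u)$ and
$$s(d)=pd-g(d).$$
Since $p$ is a subgradient of $g$ at $m$, the function $s$ is nondecreasing on $[0,m]$. Moreover $s(0)=0$ and $s(m)=C_c(u)$.

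We have $\gamma=f(U(B-1))\ge0$. So (13) gives
$$h(x)+\gamma\ge U(y)-g(D(y))\quad\text{for all }x\ge1, \tag{14}$$
with equality when $x\le B$. Hence, for $0\le j<T$,
$$h(x+j)+\gamma\ge(1-p)U(y+j)+pU(y+j+T)+s(D(y+j)). \tag{15}$$

*Outage cost.* Take $j=0$ in (15). It shows that at $x\ge1$, the quantity $v+\gamma$ is at least the expected outage cost of the slot plus the expected next value of $v$. At $x=0$ the same holds with the transmission cost included, by (13). Let $C_0$ be the long-run average transmission cost incurred at $x=0$. Then
$$O(\pi)+C_0\le\rho,\qquad\text{and so}\qquad(1+\lambda)F(\pi)\le\rho. \tag{16}$$

*The slack in (15).* Let $Z=\sum_{j<T}s(D(y+j))$ for $x\ge1$, and $Z=0$ for $x=0$. Define
$$\Psi(x)=\sum_{j<T}h(x+j)\quad(x\ge1),\qquad\Psi(0)=Tv(0).$$
By Lemma 5, $\Psi(0)$ exceeds $\sum_{j<T}h(j)$ by at most $(1+\lambda)T(T-1)/2$. Summing (15) over $j$ therefore gives, for $x\ge1$,
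$$Z+\mathbb E\Psi(\text{next})\le\Psi(x)+T\gamma+(1+\lambda)\frac{T(T-1)}2\,(1-p)\,1(x=1).$$
This also holds at $x=0$, without the last term, because $\Psi\le Tv$ everywhere. Averaging and using (16), the long-run mean of $Z$ satisfies
$$\bar Z\le T(T+1)\rho/2. \tag{17}$$

*Transmission cost.* Let $\ell=L-T$. For $x\ge1$ define
$$\Gamma(x)=\sum_{i=0}^{\ell-1}\ \max_{0\le j\le i}\,[h(x+j)-h(x+j+T)].$$
This expression lies in $[0,\ell T(1+\lambda)]$ for every $x\ge0$. We set $\Gamma(0)=\ell T(1+\lambda)$.

Let $x\ge1$. Each bracket is at most $f(D(y+j))+g(D(y+j+T))$. This follows from (14) when $x+j\le B$, and otherwise the bracket is zero. Since $f$ and $g$ are nondecreasing,
$$\begin{aligned}\Gamma(x)&\le\sum_{i<\ell}\big[f(M_i(y))+g(M_i(y+T))\big]\\&=\sum_{i<\ell}\big[(1-p)M_i(y)+pM_i(y+T)\big]+\sum_{i<\ell}\big[s(M_i(y))-s(M_i(y+T))\big].\end{aligned}$$
By (5) and Jensen's inequality, the first sum in the last line is at most $\mathbb E\Gamma(\text{next})$.

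For the second sum, write $s_i=s(M_i(y))\ge0$ for $0\le i<L$. We have $s_i\le Z$ for $i<T$, and $s_{L-1}=C_c(u)$. Also $M_{i+T}(y)=\max\{M_{T-1}(y),M_i(y+T)\}$, so $s_{i+T}\le Z+s(M_i(y+T))$ for $i<\ell$. The second sum is therefore at most
$$\ell Z+\sum_{i<\ell}(s_i-s_{i+T})=\ell Z+\sum_{i<T}s_i-\sum_{i=\ell}^{L-1}s_i\le LZ-C_c(u).$$
Thus, for $x\ge1$,
$$C_c(u)\le\mathbb E\Gamma(\text{next})-\Gamma(x)+LZ .$$

From $x=0$, the function $\Gamma$ changes only when the outage period ends. It then falls by at most $\ell T(1+\lambda)$. Averaging, and using (16) and (17),
$$C(\pi)\le C_0+\ell T(1+\lambda)F(\pi)+L\bar Z\le\Big(1+\ell T+\frac{LT(T+1)}2\Big)\rho\le2T^2L\rho .\qquad∎$$

**Theorem 3.** Consider any instance of Section II, and any benchmark $\sigma$ with $O(\sigma),C(\sigma)>0$. Let $\varepsilon>0$, and let $L>T$ be an integer. With a buffer of size $B+T-1$, there is a deterministic stationary policy $\pi$ with at most $2(A-1)\lceil B/L\rceil$ thresholds such that
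$$O(\pi)\le(1+\varepsilon)O(\sigma),\qquad C(\pi)\le2T^2L\Big(1+\frac1\varepsilon\Big)C(\sigma).$$

*Proof.* Multiply all transmission costs by $\mu=\varepsilon O(\sigma)/C(\sigma)$, and let $\pi$ be the look-ahead policy for the scaled problem. Lemma 5 gives $\rho\le(1+\varepsilon)O(\sigma)$. Lemma 6 gives $O(\pi)\le\rho$ and $\mu C(\pi)\le2T^2L\rho$. These are the two inequalities.

It remains to count thresholds. Fix $c$. The map $u_c(\cdot)$ is constant on each of at most $A$ consecutive intervals. So the action changes between $x$ and $x+1$ only if $m$ enters or leaves one of at most $A-1$ half-lines $I\subseteq(0,\infty)$.

The set of $x\ge1$ with $m\in I$ is the union of the intervals $[z-L+2,z+1]\cap[1,B]$ over those $z<B$ with $D(z)\in I$. Each of its components, except possibly the first, contains at least $L$ levels. There are therefore at most $\lceil B/L\rceil$ components, and each accounts for at most two thresholds. ∎

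Now fix $T$, $A\ge3$ and $\beta>1$, and suppose that there is one video quality. For $2A\le K\le B$, take
$$L=\max\Big\{T+1,\ \Big\lceil\frac{B}{\lfloor K/(2A)\rfloor}\Big\rceil\Big\}.$$
Theorem 3 then gives a $K$-threshold policy with at most $\beta$ times the outage cost of $\sigma$, and $O(B/K)$ times its power. If also $K\ge B/\lambda$, Theorem 1(b) shows that this order of power is necessary, even with the larger buffer.

## VII. Concluding Remarks

Under Markov fading, a penalty on outage periods can make linearly many thresholds necessary even for approximate optimality. For fixed $T$ and large $\lambda$, policies with up to $B/\lambda$ thresholds have the same order of worst-case loss as monotone policies. That loss is $\Theta(\sqrt\lambda)$ in total cost, and $\Theta(\lambda)$ in outage cost under a transmission budget. With more thresholds, and under the assumptions of Section VI, the power needed to keep the outage cost within a fixed factor falls as $\Theta(B/K)$.

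Three questions remain open. For $B/\lambda<K\le B$, our results place the loss in total cost only between the orders $\sqrt{B/K}$ and $\min\{\sqrt\lambda,B/K\}$, where the upper bound assumes $K\ge2A$ and the extra packet of buffer. The lower bound counts every change in the action distribution, so it does not cover soft thresholds such as those of [3], whose probabilities vary at every level. Finally, we have not determined how many thresholds are needed when the channel has few conditions or no very rare transitions.
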